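\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mL}{\mathcal L}
\newcommand{\mA}{\mathcal A}
\newcommand{\mS}{\mathcal S}
\newcommand{\mE}{\mathcal E}
\newcommand{\mC}{\mathcal C}
\newcommand{\mD}{\mathcal D}
\newcommand{\mP}{\mathcal P}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{A short proof of the comparison theorem for perturbed reversible samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rey-Bellet and Spiliopoulos compared a reversible Markov sampler with the samplers obtained by adding a nonpositive symmetric operator and an antisymmetric operator to its generator. For elliptic diffusions on a compact manifold, their main theorem orders the large deviations rate functions of an ergodic average and derives a nonlinear Poisson equation in the case of equality. We obtain both conclusions from a single inequality, using a positive eigenfunction and a supporting line of a convex function. The proof needs no explicit formula for the irreversible rate function and no minimizing measure. It covers continuous observables, and it corrects a sign and an additive constant in the printed Poisson equation. We also give brief proofs of the comparisons for general Markov processes: for spectral gap and asymptotic variance when the reference process has a gap, and for rate functions under the Donsker--Varadhan hypotheses.
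\end{abstract}

\maketitle

\noindent\textbf{Keywords:} Monte Carlo sampling, Irreversible perturbations, Langevin diffusions, Large deviations, Principal eigenfunction, Asymptotic variance

\section{Introduction}\label{S:Intro}

A standard way to compute the mean $\bar f=\int_E f\,d\pi$ of an observable is to run an ergodic Markov process $X(t)$ that preserves $\pi$ and to record
\[
f_t=\frac1t\int_0^t f(X(s))\,ds .
\]
Many processes preserve the same $\pi$, and one would like to rank them. This is usually done by the spectral gap, by the asymptotic variance of $f_t$, or by the rate function $\tilde I_f$ in the approximation $\mathbb P\{f_t\approx\ell\}\asymp e^{-t\tilde I_f(\ell)}$.

Comparisons of this kind can be found in \cite{Bierkens,Peskun,Tierney} for Markov chains and in \cite{DLP,HHS,HNW,RS15} for diffusions. Rey-Bellet and Spiliopoulos \cite{RS16} treated reversible and irreversible perturbations together. Their Lemmas 1--4 compare the three criteria for general Markov processes. Their main theorem, \cite[Theorem 2]{RS16}, concerns elliptic diffusions on a compact manifold. It says that $\tilde I_f(\ell)$ does not decrease when the diffusion matrix is enlarged or a drift preserving $\pi$ is added. It also says that equality forces $f$ to satisfy a Poisson equation involving a conserved quantity of the added drift.

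The proof of that theorem in \cite{RS16} begins with G\"artner's representation \cite{Gartner} of the rate function of the empirical measure, which involves an auxiliary elliptic equation for each density. It then needs a minimizing measure with a smooth positive density. This is constructed as in \cite[Proposition 4.1]{RS15} from a principal eigenfunction, analytic perturbation theory and Legendre duality. The case of equality is read off from the invariant density of a tilted diffusion. Coghi, Chetrite and Touchette \cite{CCT} gave a shorter derivation of the inequality for an added drift. It rests on the joint large deviations principle for density and current, and they refer to \cite{RS15} for strictness at the level of observables. Other treatments split the rate function of the empirical measure into a symmetric and an antisymmetric part \cite{AWWZ,FS}.

This paper makes two contributions. Firstly, we give a direct proof of the main theorem, including the case of equality (Theorem \ref{T:Main}). Of the tools just listed it keeps only the existence of a positive eigenfunction. A supporting line of the reversible rate function defines a nonnegative quadratic form. The gain in the rate function is at least the value of this form at the eigenfunction of the perturbed process. If there is no gain, the eigenfunction minimizes the form, and the Poisson equation is its Euler--Lagrange equation. The equation printed in \cite{RS16} needs a change of sign and an additive constant, as we explain after the theorem.

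Pairing an eigenvalue equation with its own eigenfunction, so that an incompressible drift drops out, is a classical device; see Berestycki, Hamel and Nadirashvili \cite{BHN}. On bounded domains, Liu and Lou \cite[Theorem 1.1]{LL} show that such a drift leaves the principal eigenvalue unchanged exactly when it conserves the eigenfunction. They obtain this within a stronger monotonicity theorem, by means of the adjoint eigenfunction and two derivatives in the amplitude of the drift. A related criterion for the spectral gap is in \cite{HHS}. We borrow the device but use none of these results. What we add is its combination with the supporting line, which gives the whole theorem directly from the definition of the rate function.

Secondly, we prove the general comparisons \cite[Lemmas 1--4]{RS16} in a few lines each, treating both perturbations at once. Here the estimates are known ones, and we credit them where they occur. They make the boundedness hypothesis of \cite[Lemma 2]{RS16} and the restriction on the measure in \cite[Lemma 3]{RS16} unnecessary.

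Section \ref{S:Setup} describes the perturbations, and Section \ref{S:General} contains the general comparisons. Section \ref{S:Diffusions} states and proves the main theorem, and it does not rely on Section \ref{S:General}.

\section{Perturbations of a reversible reference process}\label{S:Setup}

Let $E$ be a Polish space and let $\mP(E)$ be its set of probability measures, with the weak topology. We write $\mu(V)=\int V d\mu$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of the real space $L^2(\pi)$.

Let $X_0$ and $X$ be right-continuous Markov processes with invariant law $\pi$, whose semigroups on $L^2(\pi)$ are strongly continuous with generators $\mL_0$ and $\mL$. The reference process $X_0$ is reversible. Its Dirichlet form is
\[
\mE_0(u,v)=\langle(-\mL_0)^{1/2}u,(-\mL_0)^{1/2}v\rangle,\qquad \mE_0(u)=\mE_0(u,u),
\]
and we set $\mE_0(u)=\infty$ outside the form domain.

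The perturbations considered in \cite{RS16} are $\mL=\mL_0+\mS+\mA$, where $\mS$ is symmetric and nonpositive, $\mA$ is antisymmetric, and both are defined on $D(\mL_0)$. Since $\langle u,\mS u\rangle\le0$ and $\langle u,\mA u\rangle=0$, we have
\begin{equation}\label{Eq:D}
\langle u,-\mL u\rangle\ge\mE_0(u)\qquad\text{for all }u\in D(\mL).
\end{equation}
As $\mE_0$ is lower semicontinuous, \eqref{Eq:D} remains true if $\mL$ is only the closure of the sum.

\section{General comparison of the convergence criteria}\label{S:General}

Throughout this section we assume \eqref{Eq:D}. We apply it in turn to the solutions of the backward equation, the Poisson equation and the Feynman--Kac equation.

\subsection{Spectral gap.}
Let $H^0=\{u\in L^2(\pi):\pi(u)=0\}$. Ergodicity of $X_0$ with a spectral gap of size at least $\gamma>0$ means that
\begin{equation}\label{Eq:Gap}
\mE_0(u)\ge\gamma\|u\|^2\qquad\text{for all }u\in H^0 .
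\end{equation}
The first argument is the one used in \cite{RS16}, and we include it for completeness.

\begin{lemma}{\bf [Spectral gap].}\label{L:Gap}
Under \eqref{Eq:Gap}, $\|e^{t\mL}u\|\le e^{-\gamma t}\|u\|$ for $u\in H^0$, and the nonzero spectrum of $\mL$ lies in $\{\operatorname{Re}z\le-\gamma\}$.
\end{lemma}

\begin{proof}
For $u\in D(\mL)\cap H^0$, the function $u_t=e^{t\mL}u$ stays in $H^0$, and $\frac12\frac{d}{dt}\|u_t\|^2\le-\mE_0(u_t)\le-\gamma\|u_t\|^2$. The bound follows by density. For $\operatorname{Re}z>-\gamma$, the integral $\int_0^\infty e^{-zt}e^{t\mL}dt$ then inverts $z-\mL$ on the complexification of $H^0$. On the constants $\mL$ vanishes.
\end{proof}

\subsection{Asymptotic variance.}
Let $\sigma^2(f)=\lim_{t\to\infty}t\operatorname{Var}_\pi(f_t)$, and let $\sigma_0^2(f)$ be the same quantity for $X_0$. The next proof is a form of the standard $H_{-1}$ estimate; see \cite{KLO}, and \cite{HMW} for a variational approach.

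\begin{lemma}{\bf [Asymptotic variance].}\label{L:Var}
Under \eqref{Eq:Gap}, $\sigma^2(f)\le\sigma_0^2(f)$ for every $f\in L^2(\pi)$.
\end{lemma}

\begin{proof}
Put $g=f-\bar f$. By Lemma \ref{L:Gap} the integral $u=\int_0^\infty e^{t\mL}g\,dt$ converges, so that $-\mL u=g$ and $\sigma^2(f)=2\langle g,u\rangle$. Define $u_0$ in the same way from $\mL_0$. Then \eqref{Eq:D} gives $\mE_0(u)\le\langle g,u\rangle$, and therefore
\[
0\le\mE_0(u-u_0)=\mE_0(u)-2\langle g,u\rangle+\langle g,u_0\rangle\le\langle g,u_0\rangle-\langle g,u\rangle .\qedhere
\]
\end{proof}

\subsection{Large deviations.}
We adopt the hypotheses of \cite[Section 3.3]{RS16}. The empirical measures $\mu_t=\frac1t\int_0^t\delta_{X(s)}ds$ of the stationary process satisfy a large deviations principle with the Donsker--Varadhan rate function \cite{DV}
\begin{equation}\label{Eq:DV}
I(\mu)=\sup_{u>0}\int\frac{-\mL u}{u}\,d\mu ,
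\end{equation}
where $u$ ranges over the domain of the generator.\footnote{For $X$ only the lower bound on open sets is used. If it holds from every starting point, then it holds for the stationary process by Fatou's lemma.} The same holds for $X_0$, with a rate function $I_o$ that obeys the reversible formula
\begin{equation}\label{Eq:Rev}
I_o(v^2\pi)=\mE_0(v)\qquad\text{for }v\ge0,\ \|v\|=1 .
\end{equation}
We need \eqref{Eq:Rev} only for $v\in D(\mL)$. The rate function of an observable is
\begin{equation}\label{Eq:Contr}
\tilde I_f(\ell)=\inf\{I(\mu):\mu\in\mP(E),\ \mu(f)=\ell\},
\end{equation}
and $\tilde I_{f,o}$ is defined likewise. The Feynman--Kac estimate in the next proof is due to Wu \cite{Wu}.

\begin{lemma}{\bf [Large deviations].}\label{L:LD}
Under these hypotheses, $I(\mu)\ge I_o(\mu)$ for every $\mu\in\mP(E)$. Consequently $\tilde I_f\ge\tilde I_{f,o}$.
\end{lemma}

\begin{proof}
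Let $c<I_o(\mu)$. Being convex and lower semicontinuous, $I_o$ is the supremum of its continuous affine minorants. So there is a bounded continuous $V$ with $\mu(V)>c$ and $\nu(V)\le I_o(\nu)$ for all $\nu\in\mP(E)$. The function $u_t=e^{t(\mL+V)}1$ belongs to $D(\mL)$, and $u_t(x)=\mathbb E_x e^{t\mu_t(V)}>0$. Using \eqref{Eq:D}, and then \eqref{Eq:Rev} with $\nu=u_t^2\pi/\|u_t\|^2$, we get
\[
\frac12\frac{d}{dt}\|u_t\|^2\le\langle u_t,Vu_t\rangle-\mE_0(u_t)\le0 .
\]
Hence $\mathbb E_\pi e^{t\mu_t(V)}\le\|u_t\|\le1$, and so $\mathbb P_\pi\{\mu_t(V)>c\}\le e^{-ct}$. The set $\{\nu:\nu(V)>c\}$ is open and contains $\mu$, so the large deviations lower bound gives $I(\mu)\ge c$.
\end{proof}

\section{Large deviations analysis of observables for perturbed diffusions}\label{S:Diffusions}

Now let $E$ be a connected compact Riemannian manifold of class $\mC^3$ without boundary. Let $T>0$, $U\in\mC^2(E)$ and $\pi(dx)=Z^{-1}e^{-U/T}dx$. Let $\Sigma$ be a $\mC^1$ field of symmetric positive definite matrices, and let $C$ be a $\mC^1$ vector field with $\operatorname{div}(Ce^{-U/T})=0$. We consider the generators
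\[
\mL_\Sigma=T\,\nabla\cdot\Sigma\nabla-\Sigma\nabla U\cdot\nabla,\qquad
\mL_{\Sigma,C}=\mL_\Sigma+C\cdot\nabla .
\]
The reference process is the overdamped Langevin diffusion, with generator $\mL_0=\mL_{\Id}$. Thus $\mL_\Sigma=\mL_0+\mS$ and $\mA=C\cdot\nabla$.

On $\mC(E)$, the operators $\mL_\Sigma$ and $\mL_{\Sigma,C}$ have the same domain $\mD_\Sigma\subset\mC^1(E)$. It consists of the functions $u\in\bigcap_{p<\infty}W^{2,p}(E)$ for which $\mL_\Sigma u$ is continuous. Put $\mE_\Sigma(v,u)=T\int\nabla v\cdot\Sigma\nabla u\,d\pi$ and $\mE_\Sigma(v)=\mE_\Sigma(v,v)$. For $u\in\mD_\Sigma$ and $v\in\mC^1(E)$, integration by parts gives
\begin{equation}\label{Eq:Green}
\langle v,-\mL_\Sigma u\rangle=\mE_\Sigma(v,u),\qquad
\langle u,C\cdot\nabla u\rangle=\frac12\int C\cdot\nabla(u^2)\,d\pi=0 .
\end{equation}
We denote by $I_{\Sigma,C}$, $I_\Sigma$, $I_o$ the functionals \eqref{Eq:DV} of $\mL_{\Sigma,C}$, $\mL_\Sigma$, $\mL_0$, and by $\tilde I_{f,\Sigma,C}$, $\tilde I_{f,\Sigma}$, $\tilde I_{f,o}$ their contractions \eqref{Eq:Contr}.

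We use one classical fact, the Perron--Frobenius theorem for elliptic operators: \emph{for every $V\in\mC(E)$ there are a real number $\lambda(V)$ and a strictly positive $h\in\mD_\Sigma$ such that}
\begin{equation}\label{Eq:PF}
(\mL_{\Sigma,C}+V)h=\lambda(V)h,\qquad\|h\|=1 .
\end{equation}
This is the Krein--Rutman theorem \cite{KR} applied to $(c-\mL_{\Sigma,C}-V)^{-1}$ with $c>\max V$. That operator is compact and strongly positive on $\mC(E)$ by the $W^{2,p}$ estimates and the strong maximum principle \cite[Chapter 9]{GT}. Since $h$ is bounded above and away from zero, the Feynman--Kac formula gives $\lambda(V)=\lim_{t\to\infty}\frac1t\log\mathbb E_xe^{t\mu_t(V)}$, which is the definition used in \cite{RS16}.

\begin{theorem}\label{T:Main}
In the setting of this section, suppose that $\Sigma-\Id$ is nonnegative definite. Let $f\in\mC(E)$ and $\ell\in(\min f,\max f)$. Then
\begin{equation}\label{Eq:Order}
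\tilde I_{f,\Sigma,C}(\ell)\ge\tilde I_{f,\Sigma}(\ell)\ge\tilde I_{f,o}(\ell).
\end{equation}
If $\tilde I_{f,\Sigma,C}(\ell)$ equals $\tilde I_{f,\Sigma}(\ell)$ or $\tilde I_{f,o}(\ell)$, then there are a maximizer $\widehat\beta$ of $b\mapsto b\ell-\lambda(bf)$ and a function $G$ with $e^{G+U}\in\mD_\Sigma$ such that $C\cdot\nabla(G+U)=0$ and
\begin{equation}\label{Eq:Poisson}
\widehat\beta f=\lambda(\widehat\beta f)-e^{-(G+U)}(\mL_0+\mS)e^{G+U}.
\end{equation}
\end{theorem}

This is \cite[Theorem 2]{RS16} without three of its hypotheses: H\"older continuity of $f$, the condition $\ell\ne\bar f$, and strict positivity of $\Sigma-\Id$ in the case of equality. The number $\widehat\beta(\ell)$ is defined there as the unique critical point of the smooth function $b\mapsto b\ell-\lambda(bf)$, so it coincides with our $\widehat\beta$.

The right-hand side of \eqref{Eq:Poisson} is printed in \cite{RS16} as $e^{-(G+U)}(\mL_0+\mS)e^{G+U}$. The proof given there arrives at an eigenvalue equation equivalent to \eqref{Eq:Poisson}. In its last step the eigenvalue is absorbed by adding a constant to $f$, and the minus sign is lost. Example \ref{Ex:Sign} shows that the sign has to be restored.

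We first record two consequences of the definition \eqref{Eq:DV}, which hold for every $\Sigma$ and $C$ as above.

\begin{lemma}{\bf [Test functions].}\label{L:Test}
Let $f\in\mC(E)$.
\begin{enumerate}
\item[(a)] For all real $b$ and $\ell$, we have $\tilde I_{f,\Sigma,C}(\ell)\ge b\ell-\lambda(bf)$.
\item[(b)] For all $v\in\mC^1(E)$ with $\|v\|=1$, we have $\tilde I_{f,\Sigma}(\langle v,fv\rangle)\le I_\Sigma(v^2\pi)\le\mE_\Sigma(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), insert in \eqref{Eq:DV} the eigenfunction \eqref{Eq:PF} for $V=bf$. This gives $I_{\Sigma,C}(\mu)\ge b\mu(f)-\lambda(bf)$ for all $\mu$. For (b), let $0<u\in\mD_\Sigma$ and put $w=\nabla v-(v/u)\nabla u$. Using \eqref{Eq:Green} and completing the square (Picone's identity), we get
\[
\int\frac{-\mL_\Sigma u}{u}\,v^2\,d\pi=\mE_\Sigma(v^2/u,u)=\mE_\Sigma(v)-T\int w\cdot\Sigma w\,d\pi\le\mE_\Sigma(v).\qedhere
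\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Main}]
Let $\Sigma'$ be either $\Sigma$ or $\Id$, and put $J=\tilde I_{f,\Sigma'}$. The function $J$ is nonnegative. It is convex, because \eqref{Eq:DV} is convex in $\mu$ and the constraint in \eqref{Eq:Contr} is linear. By Lemma \ref{L:Test}(b) it is finite at points arbitrarily close to $\min f$ and to $\max f$, hence in a neighborhood of $\ell$. So it has a supporting line at $\ell$: there are real $\beta$ and $m$ with
\[
J(s)\ge\beta s-m\quad\text{for all }s\in\R,\qquad J(\ell)=\beta\ell-m .
\]
For $\|v\|=1$, take $s=\langle v,fv\rangle$ and apply Lemma \ref{L:Test}(b). By homogeneity, the quadratic form
\[
Q(v)=\mE_{\Sigma'}(v)+\langle v,(m-\beta f)v\rangle
\]
is nonnegative on $\mC^1(E)$.

Let $h$ and $\lambda=\lambda(\beta f)$ be given by \eqref{Eq:PF} with $V=\beta f$. Pairing \eqref{Eq:PF} with $h$ and using \eqref{Eq:Green}, we find $\lambda=\beta\langle h,fh\rangle-\mE_\Sigma(h)$. Together with Lemma \ref{L:Test}(a), this gives
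\begin{equation}\label{Eq:Key}
\tilde I_{f,\Sigma,C}(\ell)-J(\ell)\;\ge\;m-\lambda\;=\;Q(h)+\bigl[\mE_\Sigma(h)-\mE_{\Sigma'}(h)\bigr]\;\ge\;0 .
\end{equation}
The choice $\Sigma'=\Sigma$ proves the first inequality in \eqref{Eq:Order}. The choice $\Sigma'=\Id$, $C=0$ proves the second.

By \eqref{Eq:Order}, either of the two equalities in the statement implies $\tilde I_{f,\Sigma,C}(\ell)=\tilde I_{f,\Sigma}(\ell)$. Then \eqref{Eq:Key} with $\Sigma'=\Sigma$ gives $m=\lambda$ and $Q(h)=0$. Thus $h$ minimizes $Q$, and by \eqref{Eq:Green} the vanishing of the first variation reads
\[
(\mL_\Sigma+\beta f)h=\lambda h .
\]
With $G=\log h-U$ and $\widehat\beta=\beta$, this is \eqref{Eq:Poisson}. Subtracting it from \eqref{Eq:PF} gives $C\cdot\nabla h=0$, that is, $C\cdot\nabla(G+U)=0$. Finally, $\beta\ell-\lambda=J(\ell)=\tilde I_{f,\Sigma,C}(\ell)$, so $\beta$ maximizes $b\ell-\lambda(bf)$ by Lemma \ref{L:Test}(a).
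\end{proof}

The following example plays no part in the proof. It shows that \eqref{Eq:Poisson} fails with the opposite sign, whatever additive constant is allowed.

\begin{example}{\bf (The sign in the Poisson equation).}\label{Ex:Sign}
On the flat two-dimensional torus with coordinates $(x,y)$, take $U=0$, $T=1$, $C=(0,1)$ and $\Sigma=a(y)\Id$, where $a>1$ is smooth and nonconstant. Let $h=h(x)>0$ be smooth and nonconstant with $\|h\|=1$. Put $f=-ah''/h$ and $\ell=\langle h,fh\rangle$. Then $\ell=\mE_\Sigma(h)>0>\bar f$, and $\ell\in(\min f,\max f)$.

We have $(\mL_\Sigma+f)h=0$ and $C\cdot\nabla h=0$. So $\lambda(f)=0$ both with and without the drift, and Lemma \ref{L:Test}(a) gives $\tilde I_{f,\Sigma}(\ell)\ge\ell$. On the other hand, $\int h^2\partial_y\log u\,d\pi=0$ for every positive $u\in\mD_\Sigma$, so $I_{\Sigma,C}(h^2\pi)=I_\Sigma(h^2\pi)\le\ell$. Hence $\tilde I_{f,\Sigma,C}(\ell)=\tilde I_{f,\Sigma}(\ell)=\ell$ and $\widehat\beta(\ell)=1$.

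Suppose that $f+c=(\mL_\Sigma k)/k$ for a constant $c$ and a positive $k$ conserved by $C$. Then $k=k(x)$ and $a(y)\,(h''/h+k''/k)=c$. Since $a$ is nonconstant, $h''/h+k''/k$ vanishes identically. This is impossible, because its integral equals $\int\bigl[(h'/h)^2+(k'/k)^2\bigr]dx>0$.
\end{example}

\section{Conclusions}

Each comparison above comes from pairing a linear equation for the perturbed generator with its own solution. For elliptic diffusions on a compact manifold, the relevant equation is the eigenvalue problem \eqref{Eq:PF}, with the tilt supplied by a supporting line of the reversible rate function. The resulting inequality \eqref{Eq:Key} contains both the ordering of the rate functions and the condition for equality.

The argument bypasses the explicit expressions in \cite{RS16} for the increase of $I(\mu)$ at a given measure, and it does not reprove them. Those expressions remain useful when one wants the size of the improvement.

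\end{document}
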